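\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\isom}{\simeq}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Sur}{Sur}
\DeclareMathOperator{\cok}{cok}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\Id}{Id}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}

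\title{Cokernels of fixed matrices perturbed by one random permutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $M$ be a deterministic $n\times n$ integer matrix and $\Pi$ a uniform random permutation matrix. We determine the limiting cokernel distribution of $M+\Pi$ at finitely many primes, under conditions on the numbers of nonzero entries in the rows and columns of $M$, provided $M$ is far from orthogonal modulo those primes. We prove an analog at odd primes for $M+\Pi+\Pi^t$, where $M$ is any symmetric matrix satisfying a rank condition and a condition on its row sums. As a consequence, adding the $2$-factor of a random permutation to any graph with no isolated vertices and maximum degree $o(n/\log^2 n)$ gives an adjacency matrix that is asymptotically almost surely nonsingular, and a sandpile group with the universal distribution at odd primes. We also find explicitly the cokernel distributions of sums of $r\ge3$ random permutation matrices at primes dividing $r$, answering a question of Nguyen and Wood.
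\end{abstract}

\maketitle

\section{Introduction}

A square matrix with enough randomness in its entries is expected to be nonsingular asymptotically almost surely (a.a.s.). Koml\'os \cite{Kom67} proved this for independent $\{0,1\}$ entries and Costello, Tao and Vu \cite{CTV06} proved it for the symmetric version. In both cases the singularity probability is now known to be exponentially small; see \cite{Tik20,CJMS25}. For an integer matrix $A$ one can ask the finer question of how the group $\cok A=\Z^n/A\Z^n$ is distributed. Wood \cite{Woo19} showed that for independent entries its Sylow subgroups follow the Cohen--Lenstra distribution \cite{CL84}, as they do for Haar random $p$-adic matrices \cite{FW89}. She also proved the corresponding theorem for symmetric matrices and for sandpile groups of Erd\H{o}s--R\'enyi graphs \cite{Woo17}.

Random regular graphs have much less randomness, and their entries are dependent. Following work of Cook \cite{Coo17} and others on growing degrees, Huang \cite{Hua21} and M\'esz\'aros \cite{Mes20} proved nonsingularity for each fixed degree $r\ge3$, and M\'esz\'aros found the distribution of the sandpile group. Nguyen and Wood \cite{NW18} found the cokernel distribution of a sum $D_n$ of $r$ independent random permutation matrices at primes not dividing $r$, together with a symmetric analog. They observed that the distribution at a single prime implies nonsingularity. They also computed the moments at primes dividing $r$, and asked for an understanding of the new distributions that appear there. Very recently, Lei \cite{Lei26} obtained the exact asymptotics of the singularity probability of a random regular graph of fixed degree.

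These results on regular graphs all average over every edge of the graph. In this paper we show that one random permutation is enough, and that the rest of the matrix can be fixed in advance. It need not be regular, expanding or locally tree-like. The analogous problem for continuous groups was solved by Rudelson and Vershynin \cite{RV14}: a fixed matrix plus a Haar unitary matrix is well invertible, and so is a fixed real matrix of moderate norm plus a Haar orthogonal matrix, unless the fixed matrix is close to orthogonal. Fixed graphs perturbed by a random matching or $2$-factor have been studied for their mixing times \cite{HSS} and Hamiltonicity \cite{EG}, but we know of no earlier result on their singularity or cokernels.

Let $\Pi$ be a uniform random $n\times n$ permutation matrix, and let $M=M_n$ be a sequence of deterministic $n\times n$ integer matrices. We say $M$ is \emph{spread at} a prime $p$ if there are integers $2\le d\le\Delta$, which may depend on $n$, such that $\Delta^3/d^2\le n/\log^{20}n$ and the following hold for large $n$:
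\begin{enumerate}
\item[(i)] each row and column of $M$ has at most $\Delta$ nonzero entries;
\item[(ii)] all but $n/\log^{20}n$ rows and columns have at least $d$ entries not divisible by $p$;
\item[(iii)] the rank of $M^tM-\Id$ modulo $p$, divided by $\log n$, tends to infinity.
\end{enumerate}
For example, (i) and (ii) hold for every $d$-regular digraph with $2\le d\le n/\log^{20}n$.

\begin{theorem}\label{T:dir}
Let $P$ be a finite set of primes at each of which $M$ is spread, and let $A=M+\Pi$. Let $a$ and $b$ be the greatest common divisors of the row sums and of the column sums of $A$, and let $s$ be the sum of all its entries. Assume $ab\ne0$. For every finite abelian $P$-group $G$,
\begin{equation}\label{E:dir}
\P((\cok A)_P\isom G)=\frac{N(G)}{|\Aut(G)|}\prod_{p\in P}\prod_{i\ge1}(1-p^{-i})+o(1),
\end{equation}
where $N(G)$ is the number of pairs $(g,\phi)$ such that $g\in G$ has order $a_P$, $\phi\in\Sur(G,\Z/b_P\Z)$, and $\phi(g)=s/a$.
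\end{theorem}

Here the subscript $P$ denotes the $P$-part. If no prime in $P$ divides $ab$, then $N(G)=1$ and the limit is the Cohen--Lenstra distribution. As in \cite{RV14}, orthogonal matrices are true exceptions (see Section~\ref{S:new}). Conditioning on all but one of the permutations in $D_n$ gives the answer to the question of Nguyen and Wood.

\begin{corollary}\label{C:new}
Fix $r\ge3$, and let $D_n$ be the sum of $r$ independent uniform random permutation matrices. For any finite set $P$ of primes, any divisor $h$ of $r_P$, and any finite abelian $P$-group $G$,
\[
\lim_{\substack{n\to\infty\\ \gcd(n,r_P)=h}}\P((\cok D_n)_P\isom G)=\frac{N_h(G)}{|\Aut(G)|}\prod_{p\in P}\prod_{i\ge1}(1-p^{-i}),
\]
where $N_h(G)$ is the number of diagrams $\Z/r_P\Z\hookrightarrow G\twoheadrightarrow\Z/r_P\Z$ whose composite is multiplication by $h$.
\end{corollary}

We turn to symmetric matrices, where no sparsity is needed. We say a symmetric matrix $M$ is \emph{$\kappa$-robust at} $p$ if, for each subspace $W\subset\F_p^n$ of dimension at most $\kappa$, at most $n/\kappa$ indices $j$ satisfy $M\be_j\in W+\F_p\be_j$. We say the sequence $M$ is \emph{robust at} $p$ if this holds for some $\kappa$ with $\kappa/\log n\to\infty$. The condition does not involve the diagonal of $M$.

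\begin{theorem}\label{T:sym}
Let $M$ be symmetric, let $P$ be a finite set of odd primes at each of which $M$ is robust, and let $A=M+\Pi+\Pi^t$. If no prime in $P$ divides all the row sums of $A$, then for every finite abelian $P$-group $G$,
\begin{equation}\label{E:sym}
\lim_{n\to\infty}\P((\cok A)_P\isom G)=\frac{\#\{\text{symmetric perfect pairings }G\times G\to\C^*\}}{|G||\Aut(G)|}\prod_{p\in P}\prod_{i\ge0}(1-p^{-2i-1}).
\end{equation}
If instead all the row sums of $A$ are zero, then \eqref{E:sym} holds with $\Z_0^n/A\Z^n$ in place of $\cok A$, where $\Z_0^n$ is the group of vectors with sum zero.
\end{theorem}

As in \cite{NW18}, one prime is enough for nonsingularity over $\R$.

\begin{theorem}\label{T:ns}
Suppose that $A=M+\Pi$ with $M$ spread at some fixed prime, or that $A=M+\Pi+\Pi^t$ with $M$ symmetric and robust at some fixed odd prime. If $A$ has a nonzero row sum and a nonzero column sum, then $\P(\det A=0)\to0$.
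\end{theorem}

\begin{corollary}\label{C:graphs}
\leavevmode
\begin{enumerate}
\item Let $M$ be the adjacency matrix of any simple graph with no isolated vertices and maximum degree $o(n/\log^2n)$, or of the complement of such a graph. Then $M+\Pi+\Pi^t$ is a.a.s.\ nonsingular. At any finite set of odd primes, the sandpile group of the multigraph with this adjacency matrix has the limiting distribution in \eqref{E:sym}.
\item Let $M$ be the $\{0,1\}$ adjacency matrix of any digraph with $O(n)$ edges and all in- and out-degrees between $2$ and $n^{1/4}$. Then $M+\Pi$ is a.a.s.\ nonsingular.
\end{enumerate}
\end{corollary}

We show in Section~\ref{S:ns} that $\log n$ is the correct scale in the definition of robustness, and that $\Pi+\Pi^t$ cannot be replaced by one random perfect matching. We do not expect the inequality between $d$ and $\Delta$ to be optimal.

Our proofs use the moment method of \cite{Woo17,Woo19}, with vectors sorted by the smallest coset containing their entries as in \cite{Mes20,NW18}. The mixing estimates of \cite{Mes20} are not available for a fixed $M$. Instead we reveal all but $m$ edges of the permutation, where $m$ is slightly larger than $\log n$. Sections~\ref{S:sym} and~\ref{S:dir} show that every solution of the revealed equations is equidistributed on a coset. In Section~\ref{S:code} we deduce that the values of these solutions on the remaining edges form a good code, and we compute the conditional moments over the last $m$ edges. Such a boundary code appears in the work of Lei \cite[Sections 3--4]{Lei26} on the uniform regular graph, as do a first moment bound like \eqref{E:code} and the division of phases into those near and far from quadratic ones. What is new here is the treatment of a deterministic matrix, including Lemma~\ref{L:rank}, and the use of the code to evaluate the moments exactly in the limit.

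\subsection{Notation}
A \emph{$P$-group} is a finite abelian group whose order has all its prime factors in $P$. For a finitely generated abelian group $X$ we write $X_P=X\otimes\prod_{p\in P}\Z_p$, and for an integer $a\ne0$ we write $a_P$ for its largest positive divisor with all prime factors in $P$. We write $\Sur(X,V)$ for the set of surjective homomorphisms, $\widehat V=\Hom(V,\R/\Z)$, and $e(t)=\exp(2\pi it)$. The standard basis vectors are $\be_j$, and $\one$ is the all-ones vector. We let $\pi$ be the permutation with $(\Pi x)_i=x_{\pi(i)}$.

The \emph{weight} $\wt(z)$ of a vector is its number of nonzero entries, and its \emph{type} $\tau(z)$ records how many times each value occurs. There are $\binom{\ell}{t}$ vectors of length $\ell$ and type $t$. For a distribution $\nu$ we put $\nu(z)=\prod_i\nu(z_i)$. Over a fixed alphabet there are $(\ell+1)^{O(1)}$ types, and we have the standard bound
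\begin{equation}\label{E:types}
\binom{\ell}{\tau(z)}^{-1}\le(\ell+1)^{O(1)}\nu(z)\qquad\text{for }\nu=\tau(z)/\ell.
\end{equation}
So a uniform vector of a given type can be replaced by one with independent entries at the cost of a polynomial factor. Groups are fixed as $n\to\infty$, while vectors may depend on $n$. We write $c$ for positive constants independent of $n$, which may change from line to line, and $o_{\P}(1)$ for a quantity tending to $0$ in probability.

\section{The main estimate}\label{S:main}

Until the end of Section~\ref{S:cok} we are in one of two cases. In the \emph{non-symmetric case}, $A=M+\Pi$ and $M$ is spread at each $p\in P$. We then let $\kappa$ be the minimum of $\log^2n$ and the ranks in (iii). In the \emph{symmetric case}, $A=M+\Pi+\Pi^t$, the primes in $P$ are odd, and $M$ is $\kappa$-robust at each of them. Robustness is preserved when $\kappa$ decreases, so we may again assume $\kappa\le\log^2n$. In both cases we fix an integer $m=m(n)$ with
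\[
\log n=o(m),\qquad m=o(\kappa).
\]

Let $i_1,\dots,i_n$ be a uniform random ordering of $[n]$, independent of $\pi$. Let $I$ be the list of its last $m$ terms, and let $J$ be the set $\pi(I)$ listed in a fresh random order. Let $\cF$ be the $\sigma$-algebra generated by the ordering, the values of $\pi$ outside $I$, and the list $J$. Given $\cF$, the restriction of $\pi$ to $I$ is a uniform bijection onto $J$.

We say $x\in V^n$ \emph{spans} if its entries do not lie in one coset of a proper subgroup of $V$. In the symmetric case, let $\mathcal B(V)$ be the group of alternating bilinear maps $V\times V\to\R/\Z$. In the non-symmetric case, let $\mathcal B(V)=0$. Note that $A\one$ and $\one^tA$ are deterministic.

\begin{proposition}\label{P:main}
For a $P$-group $V$ and deterministic $y\in V^n$ and $\psi\in\widehat V^n$,
\begin{multline*}
\E\Big(\sum_{\substack{x\text{ spans}\\ Ax=y}}e(\psi(x))\ \Big|\ \cF\Big)\\
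=\sum_{\beta\in\mathcal B(V)}\sum_{\chi\in\widehat V}\E_{x\in V^n}\,e\Big(\psi(x)+\chi(\one^tAx-\one^ty)-\sum_i\beta(y_i,x_i)\Big)+o_{\P}(1).
\end{multline*}
\end{proposition}

We first put the two cases in a common form. In the non-symmetric case let $k=1$ and $T=-M$. In the symmetric case let $k=2$ and $T(x,w)=(-Mx-w,x)$. Put $B=V^k$ and $q=|B|$, so that $T$ acts on $B^n$. Then $Ax=y$ is equivalent to
\[
\Pi z=Tz+v,
\]
where $z=x$ and $v=y$ if $k=1$, and $z=(x,\Pi^tx)$ and $v=(y,0)$ if $k=2$. We call $v\in B^n$ \emph{admissible} if $k=1$ or if its second component is a constant vector.

A \emph{partial solution} for $v$ is an element of
\[
Z_V(v)=\{z\in B^n: z_{\pi(i)}=(Tz+v)_i\text{ for all }i\notin I\},
\]
and its \emph{boundary} is $\partial z=(z_J,(Tz+v)_I)\in B^{2m}$. We put $K_V=Z_V(0)$. \emph{Dual} partial solutions are defined by replacing $(T,\pi,I,J,V)$ with $(T^t,\pi^{-1},J,I,\widehat V)$. The triples $(\pi,I,J)$ and $(\pi^{-1},J,I)$ have the same distribution.

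\begin{lemma}\label{L:first}
Let $z$ be a uniform vector of type $t$, independent of $I$, and put $z'=Tz+v$. The expected number of partial solutions with type $t$ and boundary $(u,u')$ is
\[
\P\big(z'_I=u'\text{ and }\tau(z')-\tau(u')+\tau(u)=t\big).
\]
This holds for any value of $m\le n$.
\end{lemma}

\begin{proof}
Given $I$, the values $\pi(i)$ for $i\notin I$, followed by $J$, form a uniform ordering of $[n]$. A fixed $z$ of type $t$, read in this order, equals the word $(z'_{[n]\setminus I},u)$ with probability $\binom nt^{-1}$ if that word has type $t$, and with probability $0$ otherwise. Now sum over $z$.
\end{proof}

A partial solution $z$ is \emph{$\epsilon$-flat on $C$} if $C$ is a coset of $H^k$ for some subgroup $H\le V$, all entries of $z$ and $Tz+v$ lie in $C$, and each element of $C$ occurs $(1\pm\epsilon)n/|C|$ times in $z$.

\begin{proposition}\label{P:flat}
Let $V$ be a $P$-group, let $\epsilon>0$, and let $v$ be deterministic and admissible. Then a.a.s.\ every partial solution for $v$ is $\epsilon$-flat on some coset. The same holds for dual partial solutions.
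\end{proposition}

We make some reductions. The dual statement follows from the first one. Indeed, for $k=2$ the map $T^t$ is conjugate to $T$ by $(x,w)\mapsto(x,-w)$, and for $k=1$ our proof uses only (i) and (ii), which are invariant under transposition.

Next, subtracting a constant vector $\gamma\one$ from $z$ replaces $v$ with the admissible vector $v+T(\gamma\one)-\gamma\one$. So if $k=2$ we may assume $v=(y,0)$, and this form is preserved by shifts $\gamma=(\alpha,\alpha)$. If $v_i\notin H^k$ for some $i$, then a partial solution with entries in $H^k$ can exist only when $i\in I$, which has probability $m/n$. We apply these remarks to each of the finitely many cosets of $V$ that could be the smallest one containing the $kn$ components of $z$. It remains to prove the following.

\smallskip
\noindent$(*)$ \emph{If $V\ne0$ and $v=y$ or $v=(y,0)$, then a.a.s.\ every partial solution whose $kn$ components together span is $\epsilon$-flat on $B$.}

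\section{Equidistribution for symmetric matrices: proof of Proposition~\ref{P:flat}}\label{S:sym}

In this section $k=2$. For $p\in P$ and $S\subset[n]$, let $\nul(S)$ be the dimension of the space of $x\in\F_p^n$ such that both $x$ and $Mx$ are supported on $S$.

\begin{lemma}\label{L:sample}
If $S$ is a uniform random set of a given size at most $\kappa/2$, then $\E\,p^{\nul(S)}\le e^{p^2}$.
\end{lemma}

\begin{proof}
Draw the elements of $S$ one at a time, and let $W$ be the span of the vectors $\be_j$ and $M\be_j$ for the $j$ drawn so far. At the end, $\dim W=2|S|-\nul(S)$. A new index $j$ raises $\dim W$ by $2$ unless $\be_j\in W$ or $M\be_j\in W+\F_p\be_j$. This has conditional probability at most $(\kappa+n/\kappa)/(n-\kappa)\le2/\kappa$. Thus $\E\,p^{\nul(S)}\le(1+2p^2/\kappa)^{|S|}$.
\end{proof}

\begin{lemma}\label{L:sparsesym}
For $V=\F_p$ and $v=(y,0)$, a.a.s.\ no nonzero partial solution has weight at most $\kappa/4$.
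\end{lemma}

\begin{proof}
We apply Lemma~\ref{L:first} to a type $t$ of weight $1\le\ell\le\kappa/4$ and sum over $(u,u')$. Write $z=(x,w)$ and $y'=y-Mx$, so that $z'=(y'-w,x)$. An outcome contributes only if $\wt(z')\le\ell+m$, and then $\wt(y')\le\kappa$.

Let $D$ be the number of $i$ with $x_i=0$, $w_i\ne0$ and $y'_i\ne0$, and let $D'=\wt(z'_I)$. Outside those $D$ indices, $z_i\ne0$ implies $z'_i\ne0$. Hence
\[
\wt(u)=\ell-\wt(z')+D'\le D+D',
\]
and there are at most $(p^2m)^{D+D'}$ choices of $u$. Given $x$, the indices with $x_i=0\ne w_i$ are placed uniformly among the zeros of $x$, and $I$ is independent of $z$. So the contributing outcomes with given values of $D$ and $D'$ have probability at most $(\kappa^2/n)^{D+D'}$. Those with $D+D'\ge1$ therefore contribute $O(\kappa^3/n)$, which is still $o(1)$ after summing over the $\kappa^{O(1)}$ types.

If $D=D'=0$, then $u=0$ and $\tau(z')=t$, and $z$ and $z'$ have the same support. It follows that $y'$ vanishes outside the support of $x$. It also follows that $x$ and $w$ have the same weight $j\ge1$, and there are at most $(2j+1)^{p^2}$ such types. Generate $x$ by first choosing a uniform set $S$ of size $\lfloor\kappa/2\rfloor$ and then placing the nonzero entries of $x$ uniformly in $S$. At most $p^{\nul(S)}$ vectors supported on $S$ have $y-Mx$ supported on $S$. By Lemma~\ref{L:sample}, the total remaining contribution is at most
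\[
e^{p^2}\sum_{1\le j\le\kappa/4}(2j+1)^{p^2}\binom{\lfloor\kappa/2\rfloor}{j}^{-1}=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of $(*)$ for $k=2$]
Let $z=(x,w)$ be a partial solution whose components span and which is not $\epsilon$-flat on $B$. Let $\nu$ be the empirical distribution of its entries outside $J$, with marginals $\mu_1,\mu_2$, and put $\lambda=(\mu_1+\mu_2)/2$.

We record two properties of $\nu$. Since $w_{\pi(i)}=x_i$ for $i\notin I$, we have $\mu_1-\mu_2=O(m/n)$. If $\nu$ were close to the product of $\mu_1$ and the uniform distribution, it would therefore be close to uniform. So there are $\alpha\in V$ and $0\ne\chi\in\widehat V$ with
\begin{equation}\label{E:nu1}
\Big|\sum_{\zeta\in V}\nu(\alpha,\zeta)e(\chi(\zeta))\Big|\ge c.
\end{equation}
In particular $\lambda(\alpha)\ge c/2$. Let $H\supset\ker\chi$ be a subgroup of prime index. By Lemma~\ref{L:sparsesym}, applied modulo $H$ to $z-(\alpha,\alpha)\one$ for each of the finitely many possible pairs $(\alpha,H)$, we may assume that more than $\kappa/4$ entries of $z$ lie outside $(\alpha+H)^2$. So there is $\alpha'\in V$ with
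\begin{equation}\label{E:nu2}
\chi(\alpha')\ne\chi(\alpha),\qquad\lambda(\alpha')\ge c\kappa/n.
\end{equation}
It suffices to show that, for each $\nu$ satisfying \eqref{E:nu1} and \eqref{E:nu2}, the expected number of partial solutions with this $\nu$ is at most $e^{O(m)-c\kappa}$.

Condition on $I$ and $J$, and put $U=I\cup J$ and $f=\sqrt\nu$. A vector $z$ with this $\nu$ can be a partial solution only if $Tz+v$ has empirical distribution $\nu$ outside $I$. By \eqref{E:types}, its probability of being one is then at most
\[
n^{O(1)}\prod_{j\notin J}f(z_j)\prod_{i\notin I}f((Tz+v)_i).
\]
We drop the factors indexed by $U$ and sum over all $w$ and $x$. This bounds the expected number by
\begin{equation}\label{E:overlap}
e^{O(m)}\sum_{x\in V^n}\prod_{i\notin U}g(x_i,(y-Mx)_i),\qquad\text{where } g(\gamma,\zeta)=\sum_{\omega\in V}f(\gamma,\omega)f(\zeta-\omega,\gamma).
\end{equation}
We have $g(\gamma,\zeta)=\lambda(\gamma)-\frac12\|f(\gamma,\cdot)-f(\zeta-\cdot,\gamma)\|_2^2$. By \eqref{E:nu1}, the function $f(\alpha,\cdot)$ has distance at least $c$ from its translate by any $h\notin\ker\chi$. By the triangle inequality, there is a value $\chi_0$ such that $g(\alpha,\zeta)\le(1-c)\lambda(\alpha)$ whenever $\chi(\zeta)\ne\chi_0$. Thus \eqref{E:overlap} is at most $e^{O(m)}\max_{x_U}\E(1-c)^X$, where the $x_i$ for $i\notin U$ are independent with distribution $\lambda$ and
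\[
X=\#\{i\notin U: x_i=\alpha,\ \chi((y-Mx)_i)\ne\chi_0\}.
\]
It remains to show that $X\ge c\kappa$ with probability at least $1-e^{-c\kappa}$.

Put each index in a set $S$ independently with probability $c_1\kappa/n$, where $c_1$ is a small constant. By \eqref{E:nu2}, we can generate $x$ outside $U$ by taking $x_i$ uniform on $\{\alpha,\alpha'\}$ for $i\in S$, and drawing the other $x_i$ independently from a distribution that gives $\alpha$ mass at least $c$. Let $p$ be a prime dividing the order of $\chi(\alpha'-\alpha)$.

Outside an event of probability $e^{-c\kappa}$, we have $c\kappa\le|S|\le\kappa/2$ and, by Lemma~\ref{L:sample}, $\nul(S)\le|S|/2$. The submatrix of $M$ with columns in $S\setminus U$ and rows outside $S\cup U$ then has rank at least $|S|/2-2m$ modulo $p$. Choose a maximal independent set of its rows, depending only on $S$ and $U$. Outside another event of probability $e^{-c\kappa}$, the set $R$ of chosen rows $i$ with $x_i=\alpha$ has size at least $c\kappa$. Choose $S'\subset S\setminus U$ so that the $R\times S'$ submatrix is invertible modulo $p$, and condition on all entries of $x$ outside $S'$. The $2^{|R|}$ equally likely values of $x_{S'}$ give distinct vectors $(\chi((y-Mx)_i))_{i\in R}$. All but a fraction $e^{-c\kappa}$ of these differ from the constant $\chi_0$ in at least $c\kappa$ places, as required.
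\end{proof}

\section{The non-symmetric analog: proof of Proposition~\ref{P:flat}}\label{S:dir}

In this section $k=1$, and we write $x'=v-Mx$. If $x$ has independent entries, each of them affects at most $\Delta$ entries of $x'$. By Finner's inequality \cite{Fin92}, for any real functions $Y_i$ of $x'_i$ we have $\E\exp(\sum Y_i)\le\prod(\E\exp(\Delta Y_i))^{1/\Delta}$. Hence the Chernoff bounds for sums of indicators of events about the individual $x_i'$ hold with their exponents divided by $\Delta$ (see \cite{GLSS15}). Note that $\Delta\le n/\log^{20}n$.

\begin{lemma}\label{L:sparsedir}
For $V=\F_p$, a.a.s.\ no nonzero partial solution has weight at most $n/20$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{L:first} to a type $t$ of weight $\ell$. An outcome contributes only if $\wt(x')\le\ell+m$. Put $\ell_1=(\Delta/d)\log^3n$, so that $\ell_1\le n^{1/3}$.

Suppose first that $\ell_1<\ell\le n/20$. We let $x$ have independent entries with distribution $t/n$, and put $\rho=\ell/n$ and $d'=\min(d,\lfloor1/(10\rho)\rfloor)\ge2$. In a row $i$ satisfying (ii), select $d'$ entries that are nonzero modulo $p$, and condition on the coordinates of $x$ at all other positions. Then $x'_i\ne0$ either whenever none of the selected coordinates is nonzero, or whenever exactly one is. So $\P(x'_i\ne0)\ge0.9d'\rho$, and
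\[
\E\wt(x')\ge0.8d'\ell\ge\max(1.6\ell,\,0.8\Delta\log^3n).
\]
Thus $\P(\wt(x')\le\ell+m)\le\exp(-c\log^3n)$. This absorbs the $p^m$ choices of $u$ and all polynomial factors.

Now suppose $1\le\ell\le\ell_1$. We may assume $\wt(v)\le3\ell_1\Delta$, since otherwise $\wt(x')>\ell+m$. Draw the $\ell$ columns in the support of $x$ one at a time. In each one that satisfies (ii), mark two entries chosen at random among those that are nonzero modulo $p$. Call a drawn column \emph{spoiled} if it fails (ii), or if one of its marked rows lies in the support of $v$ or of another drawn column.

A set of at most $4\ell_1\Delta$ rows contains at most $4\ell_1\Delta^2$ nonzero entries. So the conditional probability that a new column fails (ii), or is spoiled by $v$ or by an earlier column, is at most
\[
\delta_n=O\big(\log^{-20}n+\ell_1\Delta^2/(dn)\big)=O(\log^{-17}n).
\]
The same holds when the columns are drawn in the reverse order. Hence more than $\ell/4$ columns are spoiled with probability at most $2^{\ell+1}\delta_n^{\ell/8}$. There are at most $(pm)^\ell$ choices of $u$, and $m\le\log^2n$, so these outcomes contribute $O(\log^{-1/8}n)^\ell$.

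In the other outcomes $\wt(x')\ge3\ell/2$, so $j=\wt(x'_I)$ is at least $\wt(u)+\ell/2$. A given value of $j$ has probability at most $(m(\ell+m)/n)^j$ and allows at most $(pm)^j$ choices of $u$. These outcomes contribute at most $n^{-\ell/4}$. There are at most $(\ell+1)^p$ types of weight $\ell$, so the sum over all types is $o(1)$.
\end{proof}

\begin{proof}[Proof of $(*)$ for $k=1$]
Let $\nu$ be the empirical distribution of a partial solution that spans and is not $\epsilon$-flat on $V$. Let $\theta$ be the largest absolute value of $\sum_\alpha\nu(\alpha)e(\chi(\alpha))$ over $\chi\ne0$. Then $\theta\ge c$. By Lemma~\ref{L:sparsedir}, applied after a shift to each quotient of prime order, we may assume that $\nu$ gives mass at least $1/20$ to the complement of every proper coset. So $\theta\le1-c$.

Fix such a $\nu$, and let $x$ have independent entries with distribution $\nu$. For $\chi\ne0$, apply (ii) at a prime dividing the order of $\chi$. It shows that $|\E\,e(\chi(x'_i))|\le\theta^2$ for all but $o(n)$ rows $i$. Hence $\E\,\tau(x')/n$ has distance at least $c$ from $\nu$, and $\tau(x')=n\nu+O(m)$ with probability at most $e^{-cn/\Delta}$. By Lemma~\ref{L:first}, the expected number of such partial solutions is at most $n^{O(1)}q^me^{-cn/\Delta}=o(1)$.
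\end{proof}

\section{The last $m$ edges: proof of Proposition~\ref{P:main}}\label{S:code}

\subsection{The boundary code}
Given $V$ and $v$, we can let $\epsilon$ tend to $0$ slowly in Proposition~\ref{P:flat}. We use the word \emph{flat} with this choice. If $z$ is flat on $C$, each value occurs at most $(1+o(1))n/|C|$ times in $Tz+v$. There are $n^{O(1)}=e^{o(m)}$ types, so Lemma~\ref{L:first} gives, uniformly in $(u,u')$,
\begin{equation}\label{E:code}
\E\,\#\{z\in Z_V(v)\text{ flat on }C:\partial z=(u,u')\}\le e^{o(m)}|C|^{-m}.
\end{equation}

We also need a duality statement. For $\psi\in\widehat B^n$ and $\xi,\xi'\in\widehat B^m$,
\begin{equation}\label{E:dual}
\begin{gathered}
\psi(z)+\xi((Tz)_I)-\xi'(z_J)=0\text{ for all }z\in K_V\\
\iff(\xi,\xi')\text{ is the boundary of a dual partial solution for }\psi.
\end{gathered}
\end{equation}
Indeed, a character vanishes on $K_V$ exactly when it has the form $\sum_{i\notin I}\zeta_i(z_{\pi(i)}-(Tz)_i)$. Putting $\zeta_I=\xi$ and comparing coefficients gives $(T^t\zeta+\psi)_{\pi(i)}=\zeta_i$ for $i\notin I$, and $(T^t\zeta+\psi)_J=\xi'$.

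\begin{lemma}\label{L:code}
For each $P$-group $V$ there is $\delta>0$ such that, for deterministic admissible $v$, the following statements and their duals hold a.a.s.
\begin{enumerate}
\item If $z\in Z_V(v)$ and $\wt(\partial z)\le\delta m$, then $z=0$ and $v=0$.
\item $|Z_V(v)|=|K_V|=q^m$.
\item For every set $S$ of $m$ of the $2m$ boundary positions, at most $e^{o(m)}$ elements of $K_V$ have boundary vanishing on $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (1), the solution $z$ is flat on a coset containing $0$, and so on a subgroup $H^k$. If $H=0$ then $z=v=0$. By \eqref{E:code}, the expected number of flat examples with $H\ne0$ is at most $e^{o(m)}2^{-m}$ times the number of words of weight at most $\delta m$. This is $o(1)$ for small $\delta$.

A character of the cokernel of the map $z\mapsto(z_{\pi(i)}-(Tz)_i)_{i\notin I}$ is a dual partial solution for $0$ with zero boundary. By the dual of (1) this map is onto, which gives (2).

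For (3), a composition series reduces us to $V=\F_p$. Fix $0<\eta<1$ and an integer $h>2/\eta$. Suppose $h$ linearly independent elements of $K_{\F_p}$ have boundaries vanishing on a common set of at least $(1+\eta)m$ positions. Together they form an element of $K_{\F_p^h}$, which is flat on a subgroup $H^k$, and independence forces $H=\F_p^h$. By \eqref{E:code}, the expected number of such flat elements is at most $4^me^{o(m)}p^{-hk\eta m}=o(1)$. So the space in (3) has dimension at most $h+k(\eta m+1)$, and $\eta$ was arbitrary.
\end{proof}

\subsection{Bilinear forms on the partial solutions}
The space $K_{\F_p}$ has codimension nearly $kn$, so restricting a form to it could destroy all of its rank. The next lemma shows that this does not happen.

\begin{lemma}\label{L:rank}
Let $p\in P$, and let $\Gamma$ be a deterministic bilinear form on $(\F_p^k)^n$ of rank at least $\kappa$. Then a.a.s.\ its restriction to $K=K_{\F_p}$ has rank at least $cm$, where $c>0$ depends only on $p$.
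\end{lemma}

\begin{proof}
Reveal the pairs $(i_t,\pi(i_t))$ in order. Let $K_t$ be the space cut out by the equations $z_{\pi(i)}=(Tz)_i$ for $i=i_1,\dots,i_t$, so that $K_{n-m}=K$. Let $J_t=[n]\setminus\{\pi(i_1),\dots,\pi(i_t)\}$. By Lemma~\ref{L:first} with $u=0$ and $n-t$ in place of $m$, the kernel of the projection $K_t\to B^{J_t}$ has expected size at most the number of types. So a.a.s.\ all these kernels have size $n^{O(1)}$.

Put $h=\lfloor c_0m\rfloor$ for a small constant $c_0$. Let $\sigma$ be the first time at which $\Gamma$ has rank less than $h+2k$ on $K_\sigma$. We may assume $\sigma\le n-m$. Each step lowers the rank by at most $2k$, so the rank at time $\sigma$ is at least $h$. Let $R\subset K_\sigma$ be the left or the right radical. We will show that a.a.s.
\begin{equation}\label{E:rad}
|R\cap K|\le q^mp^{-2h/3}.
\end{equation}
Since $|K|=q^m$, the images of $K$ in the quotients by the two radicals then have dimension at least $2h/3$. These quotients are perfectly paired and have dimension less than $h+2k$. So $\Gamma$ has rank at least $h/3-2k$ on $K$, as required.

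Condition on the process up to time $\sigma$, assuming the bound on the kernel at that time. The image $\bar R$ of $R$ in $B^{J_\sigma}$ has codimension at least $h-O(\log n)$. So there is a set $S$ of $(1-o(1))h$ coordinates over $\F_p$ that are determined on $\bar R$ by the coordinates outside $S$. Let $W=J_\sigma\setminus J$ and $\ell=|W|=n-m-\sigma$. Given also $I$ and $J$, a vector $z\in R$ lies in $K$ with probability at most $\binom{\ell}{\tau(z_W)}^{-1}$. By \eqref{E:types}, the expected number of $z\in R\cap K$ with $\tau(z_W)=\ell\nu$ is at most
\[
n^{O(1)}q^m\,\P(\zeta\in\bar R),
\]
where $\zeta$ has independent entries, with distribution $\nu$ on $W$ and uniform on $J$.

Suppose $\ell\le m/100$. The set $J$ is a uniform $m$-subset of $J_\sigma$, so a.a.s.\ at least $0.9h$ coordinates in $S$ belong to indices in $J$. Then $\P(\zeta\in\bar R)\le p^{-0.9h}$ for every $\nu$, and Markov's inequality gives \eqref{E:rad}.

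Suppose $\ell>m/100$. If all values of $q\nu$ lie in $[0.99,1.01]$, conditioning on the coordinates outside $S$ gives $\P(\zeta\in\bar R)\le(1.03/p)^{|S|}\le p^{-0.9h}$, and we argue as before. We count the remaining $z$ without conditioning on the process. Given $\pi$ and $I$, the space $K$ is determined and the order of $i_1,\dots,i_{n-m}$ is uniform. A.a.s.\ every nonconstant $z\in K$ is flat on $B$. For such a $z$, Hoeffding's inequality for sampling without replacement shows that, with probability at least $1-e^{-c_1m}$, every final segment of $z_{\pi(i_1)},\dots,z_{\pi(i_{n-m})}$ of length more than $m/100$ has all its frequencies in $[0.99/q,1.01/q]$. Here $c_1$ does not depend on $c_0$. So a.a.s.\ at most $q+q^me^{-c_1m/2}$ vectors remain, and this is at most $q^mp^{-h}$ for small $c_0$.
\end{proof}

For a function $Q:B\to\R/\Z$ and a vector $z$, we write $Q(z)=\sum_iQ(z_i)$. Let $\cQ$ be the finite group of functions $Q$ with $Q(0)=0$ whose polarization $\langle\alpha,\alpha'\rangle_Q=Q(\alpha+\alpha')-Q(\alpha)-Q(\alpha')$ is bilinear. For $k=1$, let $\cQ_0=\widehat B$. For $k=2$, let $\cQ_0$ consist of the functions $\beta(x,w)+\chi(x)+\chi'(w)$ with $\beta\in\mathcal B(V)$ and $\chi,\chi'\in\widehat V$.

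\begin{lemma}\label{L:gauss}
If $Q\in\cQ\setminus\cQ_0$, then a.a.s.\ the polarization of $Q(z)-Q(Tz)$ on $K_V$ has a radical of index at least $e^{cm}$.
\end{lemma}

\begin{proof}
For a $k\times k$ matrix $C$, put $\Gamma_C(z,z')=\sum_iz_i^tCz'_i-\sum_i(Tz)_i^tC(Tz')_i$. If $k=1$, its matrix is $C(\Id-M^tM)$. If $k=2$, the symmetry of $M$ gives $\Gamma_\Omega=0$ for $\Omega=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. In general, the blocks of $\Gamma_C$ pairing $w$ with $x'$ and $w$ with $w'$ are
\[
(C_{12}+C_{21})\Id-C_{11}M\qquad\text{and}\qquad(C_{22}-C_{11})\Id.
\]
Robustness implies that $M$ plus any scalar matrix has rank greater than $\kappa$ modulo $p$. So in both cases $\rank\Gamma_C\ge\kappa$ for every nonzero $C$ over $\F_p$, provided $C_{21}=0$ when $k=2$.

For $g,g'\in V$, let $C(g,g')$ be the $k\times k$ matrix with entries $\langle g\be_i,g'\be_j\rangle_Q$. Suppose $k=2$ and $C(g,g')=\beta(g,g')\Omega$ for all $g,g'$. Then $\beta$ is skew-symmetric, hence alternating as $|V|$ is odd, and $Q$ has the same polarization as $\beta(x,w)$. This contradicts $Q\notin\cQ_0$. So in both cases some $C=C(g,g')$ is nonzero, where for $k=2$ we first subtract a multiple of $\Omega$ to make $C_{21}=0$. Replacing $g$ by a multiple, we may assume $C$ has prime order $p$, and view it as a matrix over $\F_p$.

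Let $N$ be the exponent of $V$. For $z,z'\in K_{\Z/N\Z}$, the vectors $zg$ and $z'g'$ lie in $K_V$, and the polarization pairs them to $\Gamma_C(z,z')$. By Lemma~\ref{L:code}(2) and counting, $K_{\Z/N\Z}$ surjects onto $K_{\F_p}$. The result now follows from Lemma~\ref{L:rank}.
\end{proof}

\subsection{The conditional expectation}

\begin{proof}[Proof of Proposition~\ref{P:main}]
We may assume $V\ne0$. Take $v=y$ or $(y,0)$, regard $\psi$ as a character of $z$, and write $\partial z=(u,u')$. Call $z$ \emph{full} if its entries lie in no coset of $H^k$ with $H\ne V$. The solutions $x$ of $Ax=y$ that span correspond to the full solutions of $\Pi z=Tz+v$.

Given $\cF$, a partial solution satisfies the last $m$ equations with probability
\[
1_{\tau(u)=\tau(u')}\binom m{\tau(u)}^{-1}=L\int\nu(u)1_{\tau(u)=\tau(u')}\,d\nu.
\]
Here $d\nu$ is the uniform probability measure on the simplex of distributions on $B$, and $L=\binom{m+q-1}{q-1}=m^{O(1)}$. We will choose a small $\eta>0$ and then a much smaller $\eta'>0$. Let $\cN$ be the set of $\nu$ with $\|q\nu-1\|_\infty\le\eta'$.

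Let $h(\nu)$ be the probability that $m$ independent samples from $\nu$ have the same type as $m$ independent uniform samples. Then $L\int h(\nu)\,d\nu=1$, and $h(\nu)\le e^{-cm}$ outside $\cN$. By \eqref{E:code} and Markov's inequality, the full $z$ with $\nu\notin\cN$ contribute $o_{\P}(1)$. By Lemma~\ref{L:code}(2) for the subgroups of $V$, only $O((q/2)^m)$ partial solutions are not full, so for $\nu\in\cN$ we can add these back. By Fourier inversion, the left side of the proposition is therefore
\begin{equation}\label{E:int}
L\int_{\cN}\int\Phi(\nu,\theta)\,d\theta\,d\nu+o_{\P}(1),\qquad\Phi(\nu,\theta)=\E_{z\in Z_V(v)}\,q^m\nu(u)\,e\big(\psi(z)+\theta(u)-\theta(u')\big).
\end{equation}
The inner integral is over the torus of functions $\theta:B\to\R/\Z$ with $\theta(0)=0$, with Haar measure and the supremum distance. We work on the event that the conclusions of Lemmas~\ref{L:code} and~\ref{L:gauss} hold in the finitely many instances used below.

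\smallskip
\emph{Phases far from $\cQ$.} If each function $\alpha\mapsto e(\theta(\alpha+\gamma)-\theta(\alpha))$ has a Fourier coefficient of modulus $1$, then $\theta\in\cQ$. By compactness there is $\eta_1>0$ with the following property. For every $\theta$ at distance at least $\eta$ from $\cQ$, there is a $\gamma\ne0$ for which all these coefficients have modulus at most $1-\eta_1$.

Let $\psi'$ be any character of $B^n$. For $z_0\in K_V$ and a boundary position $i$, let $F_i(\alpha)=e(\pm(\theta(\alpha+(\partial z_0)_i)-\theta(\alpha)))$, with the minus sign on the last $m$ positions. Expanding the square and then each $F_i$ in characters, we get
\[
\big|\E_{z\in Z_V(v)}\,e(\psi'(z)+\theta(u)-\theta(u'))\big|^2\le\E_{z_0\in K_V}\sum_{\xi\in(\partial K_V)^\perp}\prod_{i=1}^{2m}|\widehat{F_i}(\xi_i)|,
\]
and the term for any $z_0$ may be replaced by $1$. By Lemma~\ref{L:code}(2) and (3), for all but a fraction $e^{-cm}$ of the $z_0$, each element of $B$ occurs at least $j=\lfloor m/2q\rfloor$ times in $(z_0)_J$.

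For such a $z_0$, take sets $S_0$ and $S_1$ of $j$ positions where $\partial z_0$ equals $0$ and $\gamma$ respectively. Split the other positions into sets $S_2$ and $S_3$ of size $m-j$. Only the $\xi$ that vanish on $S_0$ contribute, and the factors from $S_1$ have product at most $(1-\eta_1)^j$. By \eqref{E:dual} and the dual of Lemma~\ref{L:code}(3), at most $e^{o(m)}$ of these $\xi$ have a given restriction to $S_2$, and likewise for $S_3$. The Cauchy--Schwarz inequality and Parseval's identity bound the sum over $\xi$ by $(1-\eta_1)^je^{o(m)}$.

So the average on the left is at most $e^{-cm}$, uniformly in $\psi'$, with $c$ independent of $\eta'$. The Fourier coefficients of $q^m\nu(u)$ have absolute sum at most $(1+q\eta')^m$. Hence $\Phi(\nu,\theta)$ is exponentially small in $m$ once $\eta'$ is small enough in terms of $\eta$.

\smallskip
\emph{Phases near $\cQ$.} Let $\theta=Q+\theta'$ with $Q\in\cQ$ and $\|\theta'\|_\infty<\eta$. For small $\eta$ these regions are disjoint. On $Z_V(v)$ the terms from the revealed edges cancel, so $Q(u)-Q(u')=Q(z)-Q(Tz+v)$. Thus $\Phi(\nu,\theta)=\E_{z\in Z_V(v)}\,e(\Psi_Q(z))F(\partial z)$, where
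\[
\Psi_Q(z)=\psi(z)+Q(z)-Q(Tz+v),\qquad F(u,u')=q^m\nu(u)e(\theta'(u)-\theta'(u')).
\]
The function $F$ is a product of $2m$ functions of one coordinate, each equal to $1+O(\eta)$. Hence $\sum_\xi|\widehat F(\xi)|\eta^{-\wt(\xi)/2}\le e^{O(\sqrt\eta\,m)}$. For small $\eta$, the coefficients with $\wt(\xi)>\delta m$ therefore have absolute sum at most $e^{-m}$.

Suppose $Q\notin\cQ_0$. By the usual Gauss sum estimate, $|\E_{z\in Z_V(v)}\,e(\Psi_Q(z)+\xi(\partial z))|^2$ is at most the inverse of the index of the radical in Lemma~\ref{L:gauss}. The constant in that lemma does not depend on $\eta$. So $\Phi(\nu,\theta)$ is exponentially small if $\eta$ is small.

Suppose $Q\in\cQ_0$. For $k=1$ and $Q=\chi$, we have $\Psi_Q(x)=\psi(x)+\chi(\one^tAx-\one^ty)$. For $k=2$ and $Q=\beta(x,w)+\chi(x)+\chi'(w)$, the symmetry of $M$ gives
\begin{equation}\label{E:psi}
\Psi_Q(z)=\psi(x)+\chi(\one^tAx-\one^ty)-\sum_i\beta(y_i,x_i)+(\chi+\chi')(\one^tw-\one^tx).
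\end{equation}
In both cases $\Psi_Q$ is a constant plus a deterministic admissible character $\psi_Q$. Let $\wt(\xi)\le\delta m$. By \eqref{E:dual} and the dual of Lemma~\ref{L:code}(1), the average of $e(\Psi_Q(z)+\xi(\partial z))$ over $Z_V(v)$ is zero unless $\psi_Q=0$ and $\xi=0$. Therefore
\[
\Phi(\nu,\theta)=\widehat F(0)\,\E_{z\in B^n}\,e(\Psi_Q(z))+O(e^{-m}).
\]

Finally, $\widehat F(0)=(\sum_\alpha\nu(\alpha)e(\theta'(\alpha)))^m(\E_{\alpha\in B}\,e(-\theta'(\alpha)))^m$. This expression is exponentially small for $\|\theta'\|_\infty\ge\eta$, and its integral over all $\theta'$ is $h(\nu)$. Since $L\int_{\cN}h(\nu)\,d\nu=1+o(1)$, the quantity in \eqref{E:int} equals
\[
\sum_{Q\in\cQ_0}\E_{z\in B^n}\,e(\Psi_Q(z))+o_{\P}(1).
\]
For $k=2$, averaging over $w$ in \eqref{E:psi} forces $\chi'=-\chi$. This gives the proposition.
\end{proof}

\section{Cokernel distributions: proofs of Theorems~\ref{T:dir} and~\ref{T:sym}}\label{S:cok}

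Wood \cite[Theorem 3.1]{Woo19} proved the following. Let $X_n$ and $Y_n$ be random finitely generated abelian groups, and let $N\ge1$. Suppose that for each finite abelian $V$ of exponent dividing $N$, the moments $\E|\Sur(X_n,V)|$ and $\E|\Sur(Y_n,V)|$ tend to a common limit that is at most $|\wedge^2V|$. Then for each such group $G$, the probabilities $\P(X_n\otimes\Z/N\Z\isom G)$ and $\P(Y_n\otimes\Z/N\Z\isom G)$ have a common limit. We use this in a conditional form.

\begin{lemma}\label{L:mom}
Suppose that for each $P$-group $V$ we have $\E(|\Sur(X_n,V)|\mid\cF)\to M_V$ in probability and $\E|\Sur(Y_n,V)|\to M_V$, with constants $M_V\le\max(|\wedge^2V|,|V|^2)$. Then $\P((X_n)_P\isom G)-\P((Y_n)_P\isom G)\to0$ for each $P$-group $G$.
\end{lemma}

\begin{proof}
With $N=|G|\prod_{p\in P}p$, we have $X_P\isom G$ if and only if $X\otimes\Z/N\Z\isom G$. A group $V$ of exponent dividing $N$ and rank $j$ has $|V|\le N^j$ and $|\wedge^2V|\ge2^{j(j-1)/2}$. So $M_V\le C|\wedge^2V|$ for a constant $C\ge1$. Replacing each random group by the trivial group with probability $1-1/C$ divides the nontrivial moments by $C$, so Wood's theorem holds under this weaker bound.

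By a diagonal argument, there are events in $\cF$ of probability $1-o(1)$ on which each conditional moment converges uniformly. Apply the theorem to the conditional distributions given any sequence of atoms in these events, and then average.
\end{proof}

By the Smith normal form, $|\Hom(\cok A,V)|$ is the number of $x\in V^n$ with $Ax=0$. Let $\gamma+H$ be the smallest coset containing the entries of $x$. Then $x-\gamma\one$ spans $H$ and is sent by $A$ to $y=-\gamma A\one$, which must lie in $H^n$. Proposition~\ref{P:main} gives
\begin{equation}\label{E:mom}
\E(|\Hom(\cok A,V)|\mid\cF)=\sum_{\substack{\gamma+H\\ y\in H^n}}\ \sum_{\substack{\beta\in\mathcal B(H)\\ \chi\in\widehat H}}\E_{x\in H^n}\,e\Big(\chi(\one^tAx-\one^ty)-\sum_i\beta(y_i,x_i)\Big)+o_{\P}(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T:sym}]
Suppose no prime in $P$ divides all the row sums. Then $y\in H^n$ forces $\gamma\in H$, so we can take $\gamma=0$, and only $\chi=0$ contributes to \eqref{E:mom}. The limit is $\sum_{H\le V}|\wedge^2H|$. By M\"obius inversion, $\E(|\Sur(\cok A,V)|\mid\cF)\to|\wedge^2V|$ in probability. Cokernels of Haar random symmetric matrices over $\prod_{p\in P}\Z_p$ have these limiting moments and the limiting distribution in \eqref{E:sym} (\cite[Theorem 11]{CKLPW15}, \cite[Corollary 9.2]{Woo17}). So Lemma~\ref{L:mom} applies.

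If all the row sums are zero, then $y=0$ and every term of \eqref{E:mom} is $1$. The limit is $|V|\sum_{H\le V}|\wedge^2H|$. Since $\cok A\isom\Z\oplus\Z_0^n/A\Z^n$, we conclude in the same way.
\end{proof}

In the non-symmetric case we compare $A$ with a matrix $X$ drawn from Haar measure on the matrices over $\prod_{p\in P}\Z_p$ that have the same row and column sums as $A$.

\begin{lemma}\label{L:haar}
Equation \eqref{E:dir} holds with $X$ in place of $A$.
\end{lemma}

\begin{proof}
Both sides factor over the primes, so let $P=\{p\}$. Write $X\one=a\mathbf a$ and $\one^tX=b\mathbf b^t$, where $\mathbf a$ and $\mathbf b$ are primitive. Let $\Lambda\subset\Z_p^n$ have quotient isomorphic to $G$. If $X$ has image $\Lambda$, then it is an isomorphism onto $\Lambda$, and so
\begin{equation}\label{E:lat}
\one^t\Lambda=b\Z_p,\qquad a\mathbf a\in\Lambda\setminus p\Lambda.
\end{equation}

Assume \eqref{E:lat}. The first $n-1$ columns of $X$ are independent and uniform subject to their sums, and they determine the last column. So the image of $X$ lies in $\Lambda$ with probability $(b_P/|G|)^{n-1}$. Given this, $X$ induces a uniform linear map $\F_p^n\to\Lambda/p\Lambda$ subject to $\one\mapsto a\mathbf a$ and $b^{-1}\one^tX=\mathbf b^t$. This map is invertible exactly when its restriction from $\ker\mathbf b^t$ to $\ker(b^{-1}\one^t)$ is invertible. The restriction is a uniform map between spaces of dimension $n-1$, except that it has a prescribed nonzero value at $\one$ if $\one\in\ker\mathbf b^t$. Either way, it is invertible with probability $\prod_{i\ge1}(1-p^{-i})+o(1)$.

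It remains to count the $\Lambda$ satisfying \eqref{E:lat}. Each is the kernel of $|\Aut(G)|$ surjections $F:\Z_p^n\to G$. The second condition says that $g=F(\mathbf a)$ has order $a_P$. The first says that there is a surjection $\phi:G\to\Z/b_P\Z$, necessarily unique, such that $\phi\circ F=\one^t$ and $F$ maps the vectors of sum zero onto $\ker\phi$. In that case $\phi(g)=\one^t\mathbf a=s/a$.

Conversely, given such a pair $(g,\phi)$, there are $(|G|/b_P)^{n-1}$ homomorphisms $F$ with $F(\mathbf a)=g$ and $\phi\circ F=\one^t$. All but a fraction $o(1)$ of them map the vectors of sum zero onto $\ker\phi$, and these are surjective. So there are $(N(G)+o(1))(|G|/b_P)^{n-1}/|\Aut(G)|$ choices of $\Lambda$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:dir}]
Here $\mathcal B(H)=0$, and summing over $\chi$ turns the main term of \eqref{E:mom} into
\begin{equation}\label{E:momdir}
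\sum_{\gamma+H:\ a\gamma\in H}|H|\cdot\P_{x\in(\gamma+H)^n}(\one^tAx=0).
\end{equation}
If $\gamma+H$ is the smallest coset containing the entries of $x$, then $Xx$ is uniform on a coset of the group of vectors in $H^n$ with sum zero. That coset contains $0$ exactly when $a\gamma\in H$ and $\one^tAx=0$. So $\E|\Hom(\cok X,V)|$ also equals \eqref{E:momdir} up to $o(1)$.

These quantities are bounded in $n$, so we may pass to a subsequence on which they converge for every $V$. Surjections correspond to the cosets for which $\gamma$ generates $V/H$. Such a coset is determined by the character of $V$ that kills $H$ and sends $\gamma$ to $1/|V/H|$. So there are at most $|V|$ of them, and the limit of $\E|\Sur(\cok X,V)|$ is at most $|V|^2$. The theorem follows from Lemmas~\ref{L:mom} and~\ref{L:haar}.
\end{proof}

\section{Nonsingularity over $\R$}\label{S:ns}

In \cite{NW18}, nonsingularity is deduced from the convergence of $(\cok A)_p$ to a probability distribution. That convergence can fail here, because the row sums may be divisible by growing powers of $p$. We get around this by counting kernel vectors modulo constant vectors.

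\begin{proof}[Proof of Theorem~\ref{T:ns}]
Let $p$ be the prime in the hypothesis. Write $\one^tA=b\mathbf b^t$ with $\mathbf b$ a primitive integer vector, and choose $j$ so that $\mathbf b$ is not a multiple of $\be_j$ modulo $p$. Let $(y,y_0)\in\Z^{n+1}$ be a primitive vector proportional to the nonzero vector $(A\one,\mathbf b^t\one)$. Then $\one^ty=by_0$. For $V=\Z/p^f\Z$, let $Y$ be the number of pairs $(x,\lambda)\in V^n\times V$ such that $x$ spans and
\[
Ax=\lambda y,\qquad\mathbf b^tx=\lambda y_0,\qquad x_j=0.
\]

Suppose $A$ is singular. A nonzero rational kernel vector is not constant, since $A\one\ne0$. So after scaling it has the form $x+t\one$, where $t$ is rational and $x$ is a primitive integer vector with $x_j=0$. It is annihilated by $\mathbf b^t$ as well as by $A$, so $(Ax,\mathbf b^tx)$ is an integer multiple of $(y,y_0)$. Reducing modulo $p^f$ and multiplying by units gives $Y\ge p^f/2$.

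On the other hand, fix $\lambda$, detect the last two equations by characters, and apply Proposition~\ref{P:main}. Since $V$ is cyclic, $\mathcal B(V)=0$. The conditional expected number of $x$ is therefore
\[
|V|\cdot\P_{x\in V^n}\big(\one^tAx=\lambda\one^ty,\ \mathbf b^tx=\lambda y_0,\ x_j=0\big)+o_{\P}(1)=|V|^{-1}+o_{\P}(1),
\]
because the first condition follows from the second. Thus $\E(Y\mid\cF)\to1$ in probability. Markov's inequality gives $\limsup\P(\det A=0)\le2p^{-f}$, and $f$ was arbitrary.
\end{proof}

To check our hypotheses in examples, we use the following fact. If a matrix over a field has $N$ nonzero columns and at most $D$ nonzero entries in each row, then
\begin{equation}\label{E:cover}
\text{its rank is at least }N/D.
\end{equation}
This holds because the rows in a basis of the row space meet every nonzero column.

\begin{proof}[Proof of Corollary~\ref{C:graphs}]
In (1), let $\Delta$ be the maximum degree and put $\kappa=\lfloor\sqrt{n/(\Delta+1)}\rfloor$, so that $\kappa/\log n\to\infty$. Suppose a subspace of dimension at most $\kappa$ contains vectors $M\be_j+c_j\be_j$ for $N$ values of $j$. These vectors are nonzero, so \eqref{E:cover} gives $N\le\kappa(\Delta+1)\le n/\kappa$. Thus $M$ is robust at every prime. Adjoining $\one$ to the subspace shows that the complement is robust too. Theorem~\ref{T:ns} gives nonsingularity. The negative of the Laplacian differs from $M+\Pi+\Pi^t$ by a deterministic diagonal matrix, so the last statement of Theorem~\ref{T:sym} gives the distribution of the sandpile group.

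In (2), at least $n/2$ columns have between $2$ and $C$ nonzero entries, for some constant $C$. Fix a prime $p>C$. The corresponding diagonal entries of $M^tM-\Id$ are nonzero modulo $p$, and each row of this matrix has at most $\sqrt n$ nonzero entries. By \eqref{E:cover}, $M$ is spread at $p$ with $d=2$, and Theorem~\ref{T:ns} applies.
\end{proof}

We finish this section with three examples that show the limits of these results. First, the scale $\log n$ cannot be lowered. Let $p$ be odd and $h=\lfloor\log n/(10\log p)\rfloor$. Let $U$ be an $n\times h$ matrix whose rows run through $\{0,\dots,p-1\}^h$ as evenly as possible, and put $M=UU^t$. If $M\be_j\in W+\F_p\be_j$, then either $M\be_j\in W$ or $\be_j\in W+U\F_p^h$. When $\dim W\le h/2$, this holds for at most $2np^{-h/2}+2h$ indices, so $M$ is $(h/2)$-robust at $p$. However, each cycle of $\pi$ of length divisible by $4$ contributes $2$ to the real corank of $\Pi+\Pi^t$. That corank is a.a.s.\ $(\frac12+o(1))\log n$, which exceeds $\rank M$. So $M+\Pi+\Pi^t$ is a.a.s.\ singular.

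Second, suppose a positive proportion of the vertices of a graph are isolated. Then $\pi$ has a $4$-cycle on isolated vertices with probability bounded away from $0$, and in that case $M+\Pi+\Pi^t$ is singular.

Third, one perfect matching is not enough. A disjoint union of triangles has the eigenvalue $-1$ with multiplicity $2n/3$, and a perfect matching has the eigenvalue $1$ with multiplicity $n/2$. The sum of their adjacency matrices always has corank at least $n/6$.

\section{The new distributions}\label{S:new}

\begin{proof}[Proof of Corollary~\ref{C:new}]
Let $M$ be the sum of the first $r-1$ permutation matrices. The bipartite multigraph of $M$ has a bounded expected number of cycles of length $2$ or $4$. So a.a.s.\ all but $O(\log n)$ rows and columns of $M$ have $r-1$ entries equal to $1$, and all but $O(\log n)$ columns of $M^tM-\Id$ have an off-diagonal entry equal to $1$. By \eqref{E:cover}, such matrices are spread at every prime, with $d=\Delta=r-1$. We condition on $M$ and apply Theorem~\ref{T:dir}, with $a=b=r$ and $s/a=n$. Modulo $r_P$, the integer $n$ is a unit multiple of $h$, and rescaling $\phi$ gives $N(G)=N_h(G)$.
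\end{proof}

The limits in Corollary~\ref{C:new} are probability distributions. Indeed, by \eqref{E:momdir}, the limiting expected number of surjections from the cokernel of the Haar matrix $X$ onto any $\Z/p^f\Z$ is at most $r^2$. So neither the rank nor the exponent escapes to infinity.

These distributions follow the Cohen--Lenstra principle, once it is applied to diagrams instead of groups. By the orbit-stabilizer theorem, each isomorphism class of diagrams $\Z/r_P\Z\hookrightarrow G\twoheadrightarrow\Z/r_P\Z$ with composite $h$ has weight inversely proportional to its number of automorphisms fixing the two ends. When $h=1$ the diagram splits, and the limit is the direct sum of $\Z/r_P\Z$ and a Cohen--Lenstra group. For other $h$ it behaves differently. For example, take $r=3$, $P=\{3\}$ and $3\mid n$. Then $\Z/3\Z$ has limiting probability $0$, and $\Z/3^j\Z$ has limiting probability $2\cdot3^{1-j}\prod_{i\ge1}(1-3^{-i})$ for each $j\ge2$.

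Other distributions must appear when condition (iii) fails. Let $p$ be odd, and let $M$ be the adjacency matrix of a disjoint union of copies of $K_{p+2}$. Then (i) and (ii) hold and $a=b=p+2$, but $M^tM\equiv\Id\pmod p$. The matrix $\Pi^tM$ is orthogonal modulo $p$, and it has determinant $-1$ with probability $1/2$. In that case it has the eigenvalue $-1$. So $(\cok(M+\Pi))_p$ is trivial with probability at most $1/2$, which is less than the Cohen--Lenstra value $\prod_{i\ge1}(1-p^{-i})$.

We have not determined the limit in this orthogonal case. In the symmetric case, we have not treated $p=2$, or found the distribution at primes dividing all the row sums when those sums are not all zero.

\begin{thebibliography}{CKLPW15}

\bibitem[CJMS25]{CJMS25} M.~Campos, M.~Jenssen, M.~Michelen, and J.~Sahasrabudhe. The singularity probability of a random symmetric matrix is exponentially small. \emph{J. Amer. Math. Soc.} 38 (2025).

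\bibitem[CKLPW15]{CKLPW15} J.~Clancy, N.~Kaplan, T.~Leake, S.~Payne, and M.~M. Wood. On a Cohen--Lenstra heuristic for Jacobians of random graphs. \emph{J. Algebraic Combin.} 42 (2015).

\bibitem[CL84]{CL84} H.~Cohen and H.~W. Lenstra, Jr. Heuristics on class groups of number fields. In \emph{Number theory, Noordwijkerhout 1983}, Lecture Notes in Math. 1068, Springer, 1984.

\bibitem[Coo17]{Coo17} N.~Cook. On the singularity of adjacency matrices for random regular digraphs. \emph{Probab. Theory Related Fields} 167 (2017).

\bibitem[CTV06]{CTV06} K.~Costello, T.~Tao, and V.~Vu. Random symmetric matrices are almost surely nonsingular. \emph{Duke Math. J.} 135 (2006).

\bibitem[EG21]{EG} A.~Espuny D\'iaz and A.~Gir\~ao. Hamiltonicity of graphs perturbed by a random regular graph. arXiv:2101.06689.

\bibitem[Fin92]{Fin92} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20 (1992).

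\bibitem[FW89]{FW89} E.~Friedman and L.~C. Washington. On the distribution of divisor class groups of curves over a finite field. In \emph{Th\'eorie des nombres (Quebec, 1987)}, de Gruyter, 1989.

\bibitem[GLSS15]{GLSS15} D.~Gavinsky, S.~Lovett, M.~Saks, and S.~Srinivasan. A tail bound for read-$k$ families of functions. \emph{Random Structures Algorithms} 47 (2015).

\bibitem[HSS20]{HSS} J.~Hermon, A.~Sly, and P.~Sousi. Universality of cutoff for graphs with an added random matching. arXiv:2008.08564.

\bibitem[Hua21]{Hua21} J.~Huang. Invertibility of adjacency matrices for random $d$-regular graphs. \emph{Duke Math. J.} 170 (2021).

\bibitem[Kom67]{Kom67} J.~Koml\'os. On the determinant of $(0,1)$ matrices. \emph{Studia Sci. Math. Hungar.} 2 (1967).

\bibitem[Lei26]{Lei26} Y.~Lei. Singularity of random regular graphs. arXiv:2612.20674.

\bibitem[M\'es20]{Mes20} A.~M\'esz\'aros. The distribution of sandpile groups of random regular graphs. \emph{Trans. Amer. Math. Soc.} 373 (2020).

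\bibitem[NW18]{NW18} H.~H. Nguyen and M.~M. Wood. Cokernels of adjacency matrices of random $r$-regular graphs. arXiv:1806.10068.

\bibitem[RV14]{RV14} M.~Rudelson and R.~Vershynin. Invertibility of random matrices: unitary and orthogonal perturbations. \emph{J. Amer. Math. Soc.} 27 (2014).

\bibitem[Tik20]{Tik20} K.~Tikhomirov. Singularity of random Bernoulli matrices. \emph{Ann. of Math.} 191 (2020).

\bibitem[Woo17]{Woo17} M.~M. Wood. The distribution of sandpile groups of random graphs. \emph{J. Amer. Math. Soc.} 30 (2017).

\bibitem[Woo19]{Woo19} M.~M. Wood. Random integral matrices and the Cohen--Lenstra heuristics. \emph{Amer. J. Math.} 141 (2019); arXiv:1504.04391.

\end{thebibliography}

\end{document}
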